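# Small-Bucket Lot Sizing with Backlogging: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** In small-bucket lot sizing with backlogging, items with dynamic demands and uncapacitated lots compete for a limited number of setups in each period. We give a deterministic polynomial-time approximation scheme for this problem under two assumptions on the costs of each item. First, its setup cost does not change over time. Second, its holding and backlogging costs per unit of time lie within a fixed factor of one another, and its production cost changes at no more than a comparable rate. The number of items, the horizon and the demands are arbitrary, and no additional capacity is used. To our knowledge, only constant-factor guarantees were known. We also show that the problem is strongly NP-hard under these assumptions, and APX-hard if setup costs may vary over time by a factor of two.

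**Keywords** Lot sizing · backlogging · small buckets · approximation scheme · data placement

## 1 Introduction

In the *small-bucket lot-sizing problem with backlogging* (SB), several items share a facility that allows only a limited number of setups per period. A setup permits any amount of one item to be produced. Demand may be met early, from inventory, or late, by backlogging. The objective is to minimize the total cost of setups, production, inventory and backlog.

The single-item problem is well understood. Zangwill [17] solves it in polynomial time, Pochet and Wolsey [14] give tight extended formulations, and Küçükyavuz and Pochet [12] describe its convex hull in the original variables. A main purpose of such results is to solve multi-item problems [15]. In the experiments of [12], single-item inequalities close about 85% of the integrality gap of SB instances with five items. In this paper, we ask how closely SB can be solved in polynomial time when the number of items is part of the input.

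Let $[a,b]$ denote the set of integers from $a$ to $b$. There are $m$ items and $n$ periods. Item $i$ has demand $d^i_t$ in period $t$. Its setup, production, inventory and backlog variables are $x^i_t,y^i_t,s^i_t,r^i_t$, with costs $f^i_t,c^i_t,h^i_t,g^i_t$. Period $t$ allows $u_t$ setups; the model in [12] has $u_t=1$. Then SB is

$$Z^*:=\min\ \sum_{i=1}^m\sum_{t=1}^n\big(f^i_tx^i_t+c^i_ty^i_t+h^i_ts^i_t+g^i_tr^i_t\big)$$

$$s^i_{t-1}-r^i_{t-1}+y^i_t=d^i_t+s^i_t-r^i_t,\qquad i\in[1,m],\ t\in[1,n],\tag{1}$$

$$y^i_t\le (d^i_1+\dots+d^i_n)\,x^i_t,\qquad i\in[1,m],\ t\in[1,n],\tag{2}$$

$$\sum_{i=1}^m x^i_t\le u_t,\qquad t\in[1,n],\tag{3}$$

with $s^i_0=r^i_0=s^i_n=r^i_n=0$, $y,s,r\ge0$ and $x$ binary. All data are nonnegative integers. We may assume that every item has some positive demand and that $u_t\le m$. We also assume $U:=\sum_tu_t\ge m$, since otherwise SB is infeasible.

We make two assumptions on the costs. Let $\rho\ge1$ be a constant.

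* **(A1)** $f^i_t=f^i$ for all $i$ and $t$.
* **(A2)** Positive integer period lengths $\omega_t$ and positive rational item rates $\kappa^i$ are given such that, for all $i$ and all $t\in[1,n-1]$,
$$\kappa^i\omega_t\le h^i_t,\,g^i_t\le\rho\kappa^i\omega_t,\qquad |c^i_{t+1}-c^i_t|\le\rho\kappa^i\omega_t .$$

For instance, both hold for stationary costs with $1/\rho\le h^i/g^i\le\rho$. Different items may have entirely different cost scales, and speculative motives are allowed.

Our main result (Theorem 2) is that, under (A1) and (A2), a feasible solution of cost at most $(1+\varepsilon)Z^*$ can be found in polynomial time for all fixed $\rho$ and $\varepsilon>0$. The following example shows why SB is more than an assignment of setups to periods.

*Example 1* Consider one item with $h=g=1$ and $c=0$. Its demands are $2,1,2$ in periods $t_1<t_2<t_3$, and zero elsewhere. Let $G=\min\{t_2-t_1,t_3-t_2\}$ and $f=2(t_3-t_1)-G$.

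The unique best single setup is $t_2$, at cost $2f+G$. With two setups, two of the demands share a setup, so the cost is at least $2f+G$, with equality only for $\{t_1,t_3\}$. Three setups cost at least $3f>2f+G$. The optimal setup sets are therefore exactly $\{t_2\}$ and $\{t_1,t_3\}$. The item can give up one period at no cost only by taking two others, which may be far apart. □

The closest earlier work concerns the *data placement problem*, in which copies of unit-size objects are stored in caches of limited capacity and each client uses the nearest copy. With stationary costs and $h^i=g^i$, SB is data placement on a line. For general metrics, Baev, Rajaraman and Swamy [4] give a 10-approximation. Swamy [16] improves the factor to 8, and Krishnaswamy, Li and Sandeep [11] obtain about 7.08 for the related matroid median problem. These methods give an $O(\rho)$-approximation for SB under (A2). Korupolu, Plaxton and Rajaraman [10] solve the ultrametric case exactly by minimum cost flow. We know of no earlier approximation scheme for the line.

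Kenyon, Schabanel and Young [9] give an approximation scheme for data broadcast, an infinite-horizon counterpart of SB with constant demand rates. With dynamic demands, $f=0$, $c=g=1$ and a prohibitive holding cost, SB contains broadcast scheduling. For that problem, Bansal et al. [5] prove superconstant hardness of approximation under a standard complexity assumption. Thus some restriction such as (A2) is needed. Li [13] gives a constant factor for a different multi-item model, in which the items share capacitated joint orders.

Our algorithm improves a given solution by dynamic programming over a hierarchy of time intervals. Randomly shifted hierarchies are due to Arora [1], and are applied to location problems in [2]. Cohen-Addad, Feldmann and Saulpic [7] use a reference solution to repair the damage at the borders of such a hierarchy. Our comparison of two solutions borrows the filtering step of [6] and the pairing idea of local search analyses [3].

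Two further difficulties arise here. A direct dynamic program has to record *which* items are set up in an interval, and so has $2^m$ states. We introduce approximate solutions, called drafts, for which it is enough to record *how many*. In addition, a repair may not add a setup, because every period may be full. We make repairs along alternating paths that preserve (3) exactly.

**Outline.** Section 2 defines drafts and shows how to convert a feasible draft into a solution of SB. Section 3 proves that a near-optimal draft of a restricted form exists. Section 4 optimizes over these drafts and derives the approximation scheme. Section 5 contains the hardness results, and Section 6 lists open questions.

## 2 Drafts for SB

From here to the end of Section 4, we identify period $t$ with the integer point $\pi_t=\omega_1+\dots+\omega_{t-1}$. Distances between periods are distances between these points. All constants hidden by $O(\cdot)$ are absolute.

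Period $t$ has $u_t$ *slots*. A *plan* assigns items to some of the slots, so that each item receives at least one slot. An assigned slot is a *setup*, and we use the same symbol for a setup and its period.

A *demand* is a pair $e=(i,t)$ with $d^i_t>0$. Let $\phi_e(p)$ be the cost of producing $d^i_t$ units in period $p$ and carrying them, forward or backward, to $t$. Put $\kappa_e=\kappa^id^i_t$ and $w_e=2\rho\kappa_e$. By (A2),

$$\phi_e(p)\ge\kappa_e|p-t|,\qquad |\phi_e(p)-\phi_e(p')|\le w_e|p-p'|.\tag{4}$$

The cost $Z(P)$ of a plan $P$ is the sum of its setup costs plus, for each demand $e$, the least value of $\phi_e$ over the setups of its item. Lots are uncapacitated, and repeated setups of an item in one period can be deleted. Hence SB is equivalent to finding a cheapest plan.

### 2.1 Grids

Fix an integer $\lambda\ge2$, and let $b=2^\lambda$ and $H=2+\lceil\lambda^{-1}\log_2(\pi_n+1)\rceil$. For $a\in[1,\lambda]$, define

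$$S_0=1,\qquad S_k=2^ab^{k-1}\ \ (k\in[1,H]),\qquad \Delta_k=S_k-1 .$$

We use repeatedly that

$$S_k\le2\Delta_k\quad\text{and}\quad\Delta_{k-1}\le\Delta_k/2\qquad\text{for }k\ge1.\tag{5}$$

A *grid* is given by $a$ and a shift $\theta\in[0,S_{H-1}-1]$. Its *cells of level* $k\in[0,H]$ are those intervals $[zS_k-\theta,(z+1)S_k-\theta-1]$, $z\in\mathbb Z$, that contain a period.

Since $S_{H-1}>\pi_n$, there is exactly one cell of level $H$. The cells therefore form a tree with at most $n(H+1)$ nodes. Its leaves are the periods, and each cell has at most $b$ children. Two cells of the same level are *neighbors* if they are adjacent intervals. Two periods are *separated at level* $k$ if they lie in different cells of that level.

For a real $D\ge0$, let $\operatorname{lev}(D)$ be the least $k\in[1,H-1]$ with $S_k\ge D$, or $H$ if there is none.

**Lemma 1** *One can list, in polynomial time, $O(\lambda nH)$ grids that support a probability distribution with the following properties.*

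*(i) The parameter $a$ is uniform. Given $a$, two periods at distance $D$ are separated at level $k$ with probability at most $4D/S_k$.*

*(ii) For every $D\ge0$, we have $\mathbb E\,\Delta_{\operatorname{lev}(D)-1}\le2D/\lambda$. Two periods at distance at most $3D$ are separated at level $\operatorname{lev}(D)$ with probability at most $24/\lambda$.*

*Proof* Fix $a$, and let $B$ be the least integer with $2^B\ge8nH$. Choose $B$ random bits, and repeat them periodically to form the binary digits of $\theta$.

No periods are separated at level $H$, so let $k<H$. Two periods at distance $D$ are separated exactly when $\theta\bmod S_k$ lies in a certain cyclic interval of at most $D$ residues. If $S_k\le2^B$, then $\theta\bmod S_k$ is uniform, and the probability is at most $D/S_k$. Otherwise, the $B$ leading digits of $\theta\bmod S_k$ are uniform. The probability is then at most $3D/S_k$ when $D\ge2^{-B}S_k$, and at most $2^{1-B}$ when $D<2^{-B}S_k$.

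Discard every shift that, for some $k$, separates two consecutive periods at distance less than $2^{-B}S_k$ at level $k$. The discarded shifts have total probability at most $nH2^{1-B}\le1/4$. After conditioning on the remaining shifts, periods at distance less than $2^{-B}S_k$ are never separated at level $k$, and the other probabilities grow by a factor of at most $4/3$. Choosing $a$ uniformly gives (i).

For (ii), let $k=\operatorname{lev}(D)$ and let $a$ vary. If $k=1$, then $\Delta_{k-1}=0$. The values $S_{k-1}$ with $k\ge2$ are distinct powers of two below $D$, so their sum is at most $2D$. The values $S_k$ with $k<H$ are distinct powers of two that are at least $D$, so the ratios $D/S_k$ sum to at most 2. Averaging over $a$ and using (i) proves both claims. □

### 2.2 Drafts and their conversion to plans

Fix a grid and a plan $L$, called the *reference plan*. A *group* is a pair $(i,Q)$, where $Q$ is a cell that contains a setup of item $i$ in $L$. The level of the group is the level of $Q$. Its children are the groups $(i,Q')$ with $Q'$ a child of $Q$.

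In a *draft*, every group $(i,Q)$ makes a decision with two parts.

1. It issues a multiset of *requests* for item $i$. Each request is addressed to $Q$, to a child of $Q$, or to a child of a neighbor of $Q$.
2. It declares each of its child groups either *kept* or *released*.

The *offers* of the group are the cells to which its requests are addressed and the cells of its kept children. Every group must have at least one offer. The draft is *feasible* if, for every cell $C$,

$$\#\{\text{requests addressed to cells}\subseteq C\}-\#\{\text{released groups with cell}\subseteq C\}\le\sum_{t\in C}u_t.\tag{6}$$

Informally, a request asks for a slot near its cell, and releasing a group returns one slot.

*Example 1 (cont.)* Suppose that $L$ sets up the item only in $t_2$, and that $t_1,t_2,t_3$ lie in different children of a cell $Q$. To switch to $\{t_1,t_3\}$, the group with cell $Q$ releases its child and addresses requests to the children of $Q$ that contain $t_1$ and $t_3$. Each lower group releases its child, if it has one, and addresses one request to its own cell. These last requests cancel against the releases in (6). The slot in $t_2$ is thus available to another item, even at the finest level. □

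Next we define the value of a draft. For a demand $e=(i,t)$, let $\ell_e$ be a cheapest setup for $e$ in $L$, and let

$$k_e=\operatorname{lev}\big(\phi_e(\ell_e)/\kappa_e\big).$$

The *groups of* $e$ are the groups $(i,Q)$ with $\ell_e\in Q$, one at each level. Demand $e$ makes a *payment* at level $k_e$. It makes a further payment at each level $k>k_e$ for which its group of level $k-1$ is released. A payment at level $k$ equals

$$\min\big\{\phi_e(p_C)+5w_e\Delta(C):\ C\text{ is an offer of the level-}k\text{ group of }e\big\}.\tag{7}$$

Here $p_C$ is the first period in $C$, and $\Delta(C)=\Delta_j$ if $C$ has level $j$.

The *value* of the draft is the sum of all payments, plus $f^i$ for every request for item $i$, minus $f^i$ for every released group of item $i$. Note that the value is a sum of one term per group, and that each term depends only on the decision of that group.

**Proposition 1** *A feasible draft can be converted, in time polynomial in its size and that of the instance, into a plan whose cost is at most the value of the draft.*

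*Proof* Working upward from level 0, choose a *representative* for each group. It is either one of the group's own requests or the representative of a kept child. A request is *withdrawn* if it represents a released group, and *survives* otherwise.

The groups that a request represents form an upward path starting at its issuer, and only the last of them can be released. Hence the withdrawn requests correspond one-to-one to the released groups. Every item has a survivor, namely the representative of its group of level $H$.

Match each request to a different resource. A resource is either a slot or a released group, and it must lie within the cell to which the request is addressed. The cells form a laminar family, so (6) implies Hall's condition, and such a matching exists.

Now start from a surviving request. If it is matched to a released group, pass to the representative of that group, and repeat. This successor map is injective, and its image contains no survivor. The chains that start at the survivors are therefore finite and disjoint, and each ends at a request matched to a slot. Give that slot to the item of the survivor. We obtain a plan whose setup cost equals the setup part of the value.

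Let $p$ be the period of the slot at the end of a chain. We claim that every request $R$ on the chain satisfies:

(α) if $R$ is addressed to $C$, then $\operatorname{dist}(p,C)\le4\Delta(C)$;

(β) if $R$ represents a group with cell $Q$, then $\operatorname{dist}(p,Q)\le4\Delta(Q)$.

First we show that (α) implies (β). It suffices to consider the group that issued $R$, since the other groups it represents have larger cells. Let this group have level $k$. Either $C=Q$, or $C$ has level $k-1$ and all its points lie within $S_k$ of $Q$. In the second case, (5) gives

$$\operatorname{dist}(p,Q)\le S_k+4\Delta_{k-1}\le4\Delta_k.$$

Property (α) holds for the last request of the chain, because $p\in C$. For any other request it follows from (β) for its successor, because the matched group lies within $C$. The claim follows by backward induction.

Finally, consider the last payment of a demand $e$, and let the offer $C$ attain the minimum in (7). This offer corresponds to a request $R$, which is either addressed to $C$ or represents a kept child with cell $C$. If $R$ were withdrawn, then the group of $e$ at this level or at a higher level would be released, and $e$ would pay again. Hence $R$ survives.

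By the claim, the period $p$ given to $R$ satisfies $|p-p_C|\le5\Delta(C)$. By (4), the last payment is at least $\phi_e(p)$. The other payments are nonnegative, which completes the proof. □

## 3 Existence of a Near-Optimal Draft

Requests that cross the border of a cell make dynamic programming expensive, so we restrict them.

A *link* is a pair $(A,C)$ of cells such that $C$ is a child of a neighbor $A'$ of $A$. Its *depth* is the level of the smallest cell containing $A\cup A'$, minus the level of $A$. Its *load* is the total number of requests addressed to $C$ by groups with cell $A$.

Let $J$ be the least power of two with $b^{J-1}\ge H$, and let $\mathcal J=\{1,2,4,\dots,J\}$. Define

$$\mathcal N_j=\{z2^v:\ z\in[0,2b^j-1],\ v\in\mathbb Z_+\}.$$

Rounding a nonnegative integer down to $\mathcal N_j$ removes at most a fraction $b^{-j}$ of it. A draft is *thin* if the following hold.

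* **(T1)** For any cells $A$ and $C$, the groups with cell $A$ address at most $U$ requests to $C$ in total.
* **(T2)** Every link of depth $j\in\mathcal J$ has its load in $\mathcal N_j$, and every other link has load zero.

**Theorem 1** *Assume (A1) and (A2). For every reference plan $L$, one of the grids of Lemma 1 admits a feasible thin draft of value at most*

$$Z^*+O(\rho/\lambda)\,\big(Z(L)+Z^*\big).$$

We need two lemmas. Let the grid be random as in Lemma 1, and let $P^*$ be an optimal plan. We regard $L$ and $P^*$ as disjoint sets of setups. For $\ell\in L$, let $D_\ell$ be the distance from $\ell$ to the nearest setup of the same item in $P^*$.

The first lemma modifies $P^*$ so that each setup of $L$ has a nearby replacement that is controlled from its own cell.

**Lemma 2** *Each $p\in L\cup P^*$ can be given an owner $\operatorname{own}(p)\in L$ of the same item, independently of the grid, and there is a plan $P\subseteq L\cup P^*$, depending on the grid, with the following properties. Write $\operatorname{len}(p)=|p-\operatorname{own}(p)|$.*

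*(i) Every $\ell\in L$ owns itself. If $o\in P^*$ and $\ell\in L$ belong to the same item, then $\operatorname{len}(o)\le2|o-\ell|$.*

*(ii) Each $\ell\in L$ belongs to $P$ with probability $O(1/\lambda)$. Each $o\in P^*$ is missing from $P$ with probability $O(1/\lambda)$.*

*(iii) Each $\ell\in L$ has a backup $p\in P$ of the same item such that $|p-\ell|\le4D_\ell$, and $\operatorname{own}(p)$ and $\ell$ are not separated at level $\operatorname{lev}(D_\ell)$. The backup either belongs to $L$ or is a setup $\bar o(\ell)\in P^*$ that does not depend on the grid and has $\operatorname{len}(\bar o(\ell))\le D_\ell$.*

*Proof* For each item, scan its setups in $L$ in nondecreasing order of $D_\ell$. If an earlier *center* of the item lies within distance $3D_\ell$ of $\ell$, let $\ell^*$ be such a center. Otherwise, declare $\ell$ a center and put $\ell^*=\ell$. In both cases,

$$|\ell-\ell^*|\le3D_\ell,\qquad D_{\ell^*}\le D_\ell .\tag{8}$$

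The *mate* of a center is a nearest setup of the same item in $P^*$. Different centers have different mates. Otherwise the later center $\ell$ would lie within $2D_\ell$ of the earlier one.

Each mate is owned by its center. Every other setup of $P^*$ is owned by a nearest setup of the same item in $L$. Each setup of $L$ owns itself.

The inequality in (i) needs proof only when $o$ is the mate of a center $\ell_0$. Suppose that $|o-\ell|<D_{\ell_0}/2$. Then $D_\ell<D_{\ell_0}/2$, so $\ell^*$ was scanned before $\ell_0$. Moreover,

$$|\ell_0-\ell^*|\le D_{\ell_0}+|o-\ell|+3D_\ell<3D_{\ell_0}.$$

This contradicts the choice of $\ell_0$ as a center.

Build a graph on $L\cup P^*$. Join every center to its mate, and join any two setups that occupy the same slot. This graph does not depend on the grid, and its components are paths and cycles. A setup of $L$ that is not a center has degree at most one, so each component contains at most two such setups.

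Call $\ell\in L$ *bad* if $\ell$ and $\ell^*$ are separated at level $\operatorname{lev}(D_\ell)$. Centers are never bad. By (8) and Lemma 1(ii), a given component contains a bad setup with probability at most $48/\lambda$.

Let $P$ consist of the setups of $L$ in the components that contain a bad setup, and the setups of $P^*$ in all other components. Then no slot is used twice, and (ii) holds. Of a center and its mate, exactly one is in $P$. Hence every item has a setup, and $P$ is a plan.

Let $\bar o(\ell)$ be the mate of $\ell^*$. If $\ell$ is bad, it belongs to $P$ and is its own backup. Otherwise, its backup is whichever of $\ell^*$ and $\bar o(\ell)$ belongs to $P$. Both are owned by $\ell^*$, so (iii) follows from (8). □

We turn each $p\in P$ into a request. Let $k_0(p)=\operatorname{lev}(\operatorname{len}(p))$. Given a level $k(p)\in[k_0(p),H]$, the *request of* $p$ is issued by the level-$k(p)$ group that contains $\operatorname{own}(p)$. It is addressed to the cell of level $k(p)-1$ that contains $p$. This address is allowed, because $\operatorname{len}(p)\le S_{k(p)}$.

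Let $X_p=\Delta_{k(p)-1}$ if $p\in P$ and $k(p)>k_0(p)$, and let $X_p=0$ for all other $p\in L\cup P^*$.

**Lemma 3** *The levels $k(p)$ can be chosen at random so that the requests of $P$ always satisfy (T2), $X_p=0$ for $p\in L$, and $\mathbb E X_p\le40\operatorname{len}(p)/b$ for $p\in P^*$.*

*Proof* Let $M=M(p)$ be the least level at which $p$ and its owner are not separated. If $M\le k_0(p)$, put $k(p)=k_0(p)$. The request then uses no link. This case includes every $p\in L$.

Otherwise, let $j=M-k_0(p)$, and let $j'$ be the largest member of $\mathcal J$ that is at most $j$. Tentatively put $k(p)=M-j'$. The request now uses a link of depth $j'$.

Next, round the load of each link of depth $j'\in\mathcal J$ down to $\mathcal N_{j'}$. To do so, choose a uniformly random set of its requests of the required size, and reset $k(p)=M(p)$ for each of them. These requests no longer use a link, so (T2) holds.

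Fix the grid, and consider $p\in P$ with $j\ge1$. At the tentative level, $X_p\le\Delta_{M-j'-1}\le b^{-j'}S_{M-1}$. The level is reset with probability at most $b^{-j'}$, and then $X_p\le S_{M-1}$. The conditional expectation of $X_p$ is therefore at most $2b^{-j'}S_{M-1}$.

Now fix only $a$, which determines $k_0(p)$. A given value of $M$ requires separation at level $M-1$. By Lemma 1(i), it has probability at most $4\operatorname{len}(p)/S_{M-1}$. Hence

$$\mathbb E X_p\le8\operatorname{len}(p)\sum_{j=1}^Hb^{-j'}\le8\operatorname{len}(p)\Big(\sum_{j\ge1}b^{-\lceil j/2\rceil}+Hb^{-J}\Big)\le\frac{40\operatorname{len}(p)}{b}.\qquad\square$$

*Proof of Theorem 1* Take $P$ and its requests from Lemmas 2 and 3. Call a group *active* if it, or one of its descendants, issues the request of some $p\in P$. All groups of level $H$ are active. Complete the draft as follows. Active children are kept. Every inactive group addresses one request to its own cell, and is released by its parent. Then every group has an offer.

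*Feasibility and setup costs.* The request of an inactive group cancels against its release, both in (6) and in the value. The remaining requests addressed to cells within $C$ correspond to different setups of $P$ in $C$. Hence (6) holds.

The requests of inactive groups use no links, so (T2) still holds. Condition (T1) holds because $|P|\le U$ and $m\le U$.

The setup part of the value is the setup cost of $P$. By Lemma 2(ii), its expectation exceeds the setup cost of $P^*$ by at most $O(1/\lambda)Z(L)$.

*Payments.* Fix a demand $e$. Write $\ell=\ell_e$, let $o$ be a cheapest setup for $e$ in $P^*$, and let $p$ be the backup of $\ell$. Put

$$\sigma=\frac{\phi_e(\ell)+\phi_e(o)}{\kappa_e},\qquad k=\operatorname{lev}(2\sigma).$$

By (4), $D_\ell\le|\ell-o|\le\sigma$. Lemma 2 then gives

$$\operatorname{len}(p)\le\sigma,\qquad\operatorname{len}(o)\le2\sigma,\qquad|p-o|\le5\sigma.$$

In particular, $k$ is at least each of $k_e$, $k_0(p)$, $k_0(o)$ and $\operatorname{lev}(D_\ell)$.

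Let $k^*$ be the largest of $k$, $k(p)$ and, if $o\in P$, $k(o)$. Then

$$\Delta_{k^*-1}\le\Delta_{k-1}+X_{\bar o(\ell)}+X_o.$$

Lemmas 1(ii) and 3 imply

$$\mathbb E\,\Delta_{k^*-1}=O(\sigma/\lambda).\tag{9}$$

The groups of $e$ at levels $k^*$ and above contain $\operatorname{own}(p)$, and $k(p)\le k^*$. They are therefore active, so $e$ makes no payment above level $k^*$.

Consider a payment at a level $j$ with $k_e\le j<k^*$. Since $j<H$, we have $\phi_e(\ell)\le\kappa_eS_j\le w_eS_j/2$. Every offer $C$ satisfies $|p_C-\ell|\le2S_j$ and $\Delta(C)\le\Delta_j$. By (4) and (5), the payment is at most $10w_e\Delta_j$. All payments below level $k^*$ thus sum to at most $20w_e\Delta_{k^*-1}$.

It remains to bound a possible payment at level $k^*$. Put $p'=o$ if $o\in P$ and $\operatorname{own}(o)$ is not separated from $\ell$ at level $k$. Otherwise, put $p'=p$. Since $|\operatorname{own}(o)-\ell|\le3\sigma$, Lemmas 1(ii) and 2(ii) show that the second case has probability $O(1/\lambda)$. Hence

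$$\mathbb E\,\phi_e(p')\le\phi_e(o)+O(w_e\sigma/\lambda).\tag{10}$$

In either case, the level-$k^*$ group of $e$ contains $\operatorname{own}(p')$, and $k(p')\le k^*$. There are two possibilities.

* If $k(p')=k^*$, this group offers the cell of level $k^*-1$ that contains $p'$.
* If $k(p')<k^*$, its child that contains $\operatorname{own}(p')$ is active and hence kept. Here $k^*\ge2$ and $\operatorname{len}(p')\le S_{k^*-1}\le2\Delta_{k^*-1}$.

So there is an offer $C$ of level $k^*-1$ with $|p_C-p'|\le3\Delta_{k^*-1}$. The payment at level $k^*$ is at most $\phi_e(p')+8w_e\Delta_{k^*-1}$.

Altogether, $e$ pays at most $\phi_e(p')+28w_e\Delta_{k^*-1}$. By (9) and (10), its expected total payment is at most

$$\phi_e(o)+O(w_e\sigma/\lambda)=\phi_e(o)+O(\rho/\lambda)\big(\phi_e(\ell)+\phi_e(o)\big).$$

Summing over the demands and adding the setup costs bounds the expected value of the draft as stated. Some outcome of the random choices attains this bound. □

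## 4 The Approximation Scheme

Let $N$ be the binary encoding length of the instance, including the numbers $\omega_t$ and $\kappa^i$. Then $H=O(N)$ and $U\le N^2$.

**Proposition 2** *For a given grid and reference plan, one can find a feasible thin draft of minimum value, or determine that none exists, in time $(bN)^{O(b^2)}$.*

*Proof* We first eliminate the identities of the items. The *profile* of a cell $Q$ consists of two kinds of totals over the groups with cell $Q$:

* the number of requests addressed to each of the at most $3b+1$ allowed cells;
* for each child $C$ of $Q$, the number of released groups with cell $C$.

In a thin draft these totals lie in $[0,U]$. Conditions (6), (T1) and (T2) depend only on the profiles.

The value is a sum of one term per group, and each group has at most $2^b(U+1)^{3b+1}$ decisions. For each cell and each profile, we compute the least total of these terms over the groups with that cell. We do so by adding the items one at a time and recording the partial totals. This takes time $(bN)^{O(b)}$.

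Next we combine the profiles along the tree of cells. Consider a link $(A,C)$, where $C$ is a child of $A'$. Say that it *crosses* $Q$ if exactly one of $A$ and $A'$ is contained in $Q$. The *state* of a level-$k$ cell $Q$ consists of the loads of the links that cross $Q$, together with the number

$$\nu(Q)=\#\{\text{requests issued at levels}\le k\text{ and addressed to cells}\subseteq Q\}-\#\{\text{released groups with cell}\subsetneq Q\}.$$

A request counted here that is issued outside $Q$ uses a crossing link. Hence $\nu(Q)$ is determined by the crossing loads and the profiles of the cells contained in $Q$.

For each state, we compute the least total value of profiles for the cells contained in $Q$, subject to three conditions. The profiles must agree with the state, must satisfy (T1) and (T2), and must satisfy (6) for all cells properly contained in $Q$.

To compute this value, enumerate a state for each child of $Q$ and a profile for $Q$. Require that every link has the same load wherever it is recorded. For a child $C$, the left side of (6) equals $\nu(C)$, plus the requests addressed to $C$ from $Q$ and its neighbors, minus the released groups with cell $C$. All these numbers are known, so (6) can be checked for $C$. The sum of these left sides, plus the number of requests addressed from $Q$ to itself, must equal $\nu(Q)$. No link crosses the root, where it remains only to check $\nu\le U$.

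Finally, we count the states. If a link crosses $Q$, then $A$ and $A'$ meet at one of the two ends of $Q$. That end determines the smallest cell containing $A\cup A'$, so the depth of the link determines its level. Thus at most $4b$ links of each depth cross $Q$.

We have $|\mathcal N_j\cap[0,U]|\le2b^j(1+\log_2U)$ and $\sum_{j\in\mathcal J}j<2J$. By (T2), the number of possible vectors of crossing loads is at most

$$\Big(b^{2J}\,(2+2\log_2U)^{1+\log_2J}\Big)^{4b}.$$

The choice of $J$ gives $b^J\le(bH)^2$ and $J=O(\log N)$. Since $(\log\log N)^2=O(\log N)$, the displayed number is $(bN)^{O(b)}$. The number $\nu(Q)$ takes $(bN)^{O(1)}$ values. A cell has at most $b$ children, so the enumeration takes time $(bN)^{O(b^2)}$. □

**Theorem 2** *Assume (A1) and (A2), and let $0<\varepsilon\le1$. A deterministic algorithm finds a feasible solution of SB of cost at most $(1+\varepsilon)Z^*$ in time $N^{2^{O(\rho/\varepsilon)}}$.*

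*Proof* Let $\eta=\varepsilon/5$. Choose $\lambda=O(\rho/\varepsilon)$ so that the coefficient $O(\rho/\lambda)$ in Theorem 1 is at most $\eta$. Let $L_0$ be any plan with one setup per item.

Given $L_v$, apply Proposition 2 to every grid of Lemma 1, with $L_v$ as the reference plan. Convert the best draft into a plan $L_{v+1}$ by Proposition 1. By Theorem 1,

$$Z(L_{v+1})\le(1+\eta)Z^*+\eta Z(L_v).$$

It follows that

$$Z(L_v)\le\frac{1+\eta}{1-\eta}Z^*+\eta^vZ(L_0)\le(1+4\eta)Z^*+\eta^vZ(L_0).$$

After $O(N)$ rounds, the last term is at most $\eta$. All plans have integer costs. If $Z^*=0$, the final plan costs less than one and is optimal. Otherwise $Z^*\ge1$, and the final plan costs at most $(1+5\eta)Z^*$. □

**Corollary 1** *Data placement on a line, with unit-size objects, arbitrary cache capacities and storage costs that depend only on the object, has a polynomial-time approximation scheme.*

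*Proof* Scale the data to integers. Take the objects as items, and the distinct locations of the caches and clients as periods. Let $u_t$ be the total cache capacity at location $t$, and let $\omega_t$ be the distance to the next location. Put $h^i_t=g^i_t=\omega_t$ and $c^i_t=0$. Then (A1) and (A2) hold with $\rho=1$. □

## 5 Hardness

In this section all periods have unit length, and $u_t=1$, $h=g=1$ and $c=0$. Thus (A2) holds with $\rho=1$.

We use formulas whose clauses have two or three literals, and in which each variable occurs twice positively and once negatively. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

This follows from the same gap statement for 3SAT with five occurrences per variable [8]. Replace the occurrences of each variable by five copies, join the copies by a cycle of implications, and negate copies where necessary. An assignment that violates $z$ clauses of the new formula yields one that violates at most $5z$ original clauses.

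**Theorem 3** *Let $u_t=1$, $h=g=1$ and $c=0$.*

*(i) Under (A1), SB is strongly NP-hard. It has no fully polynomial-time approximation scheme unless P = NP.*

*(ii) If each setup cost $f^i_t$ may take either of two values $F$ and $2F$, then for some $\varepsilon_0>0$ it is NP-hard to approximate SB within $1+\varepsilon_0$.*

*Proof* (i) Create three consecutive periods for each variable. The middle one is the *variable period* of its negative occurrence, and the outer ones are the variable periods of its positive occurrences. After these, create a block of consecutive periods for each clause, with one *clause period* per occurrence. Last, create one *private period* per occurrence. There are three kinds of items.

* For each variable, take the item of Example 1 on its three periods. The variable is read as true if this item uses the middle period. So a literal is true exactly when this item leaves its variable period free.
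* For each occurrence, take the item of Example 1 on its variable, clause and private periods. At its optimum, this item uses either the clause period or both of the others.
* For each clause, take an item with setup cost 3 and unit demands at the two ends of its block. Its optimal plans consist of one setup anywhere in the block.

Suppose that all items attain their individual optima simultaneously. Each clause item occupies the clause period of some occurrence. The item of that occurrence must then use its variable period, so the literal is true.

Conversely, given a satisfying assignment, choose a true literal in each clause. Give its clause period to the clause item, and its variable and private periods to its occurrence item. All other occurrence items use their clause periods.

Hence $Z^*$ equals the sum of the individual optima if and only if the formula is satisfiable. All data are polynomially bounded integers, which proves (i).

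(ii) Let the formula have $V$ variables and $K$ clauses, so that $V\le K\le3V/2$. Put $n=3V$ and $F=3V^2$.

Variable $v$ has an item with demands $2V,V,2V$ in periods $v,V+v,2V+v$. These are its variable periods, as in (i). Its setup cost is $F$ in these periods and $2F$ elsewhere. The two plans of Example 1 cost $7V^2$. Every other choice from its three periods costs at least $8V^2$, and every plan that uses another period costs at least $9V^2$.

Each clause has an item with a unit demand in period 1. Its setup cost is $F$ in the variable periods of its literals and $2F$ elsewhere.

Let $Z_0=7V^3+3V^2K\le12V^3$. A satisfying assignment gives a plan of cost at most $Z_0+3VK\le Z_0+5V^2$.

Now take any plan. Call a variable item *regular* if it uses one of its two optimal plans. Call a clause item regular if it has a single setup, of cost $F$. If $z$ items are not regular, the plan costs at least $Z_0+zV^2$. Read an assignment from the regular variable items, and set the other variables arbitrarily. It violates at most $3z$ clauses.

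If every assignment violates at least $\gamma K$ clauses, it follows that $Z^*\ge Z_0+\gamma V^3/3$. For large $V$, the two cases differ by a constant factor. □

*Remark 1* In the instance of part (i), give weight $1/2$ to each of two optimal plans of every item. The resulting point satisfies (3), and for each item it lies in the convex hull described in [12]. Any unsatisfiable formula therefore gives an instance with $\rho=1$ on which all single-item inequalities together leave a gap. The guarantee of Theorem 2 cannot be obtained by comparison with that linear programming bound. □

## 6 Concluding Remarks

Under (A1) and (A2), the small-bucket problem with backlogging can be approximated to any fixed accuracy in polynomial time, for any number of items and with (3) satisfied exactly. Unless P = NP, the scheme cannot be made fully polynomial and (A1) cannot be dropped.

The exponent in Theorem 2 is too large for practical use, and we have made no computational tests. We leave open whether the running time can be reduced to a function of $\rho/\varepsilon$ times a fixed polynomial. We also leave open the case of capacitated lots. The proof of Proposition 1 uses the fact that one setup can serve any amount of demand.
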